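# Two-Sided Guarantees for Deterministic Slice Completion and Time Series Prediction via Semidefinite Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting a multidimensional time series requires filling in whole slices of a tensor, at positions that are not random. We ask which sets of slices allow exact completion by the tensor nuclear norm (TNN). For any set $\Omega$ of face slices of a tensor of any order, we define an explicit sampling metric, the *resistance* $\mathcal R(\Omega)$. Suppose the tensor has $m$ slices with shorter side $n$, tubal rank $r\ge\log m$, and random singular vectors. We prove that TNN minimization fails on $\Omega$ when $r\mathcal R(\Omega)\ge Cn$, and is exact on the fivefold sumset of $\Omega$ when $r\mathcal R(\Omega)\le cn$. The constants are absolute. For a cube of observed slices, the critical sampling rate has order $\sqrt{r/n}$ with one transformed mode, $(r/n)\log(n/r)$ with two, and $r/n$ with three or more. For a series of length $t$, a bounded number of early bursts, containing the optimal number $O(1+tr/n)$ of samples, predict all the others. Finally, with no randomness or incoherence assumption, one matrix inequality characterizes the predictable series up to a factor of three in the length of the history.

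## I. Introduction

Temperature maps, traffic matrices and videos are time series whose samples are arrays. When few samples are available, one can forecast by stacking past and future into a tensor and completing it. The missing entries then fill whole slices at fixed positions, so the theory of random sampling does not apply.

Shu, Li, Jin and Wang [1] addressed this with a deterministic completion theorem in the t-SVD framework. Their sampling metric $\rho$ is the least observed fraction of a horizontal or lateral sub-tensor. They show that TNN minimization is exact if
$$1-\rho<\frac{1}{2\mu_0 r(r_s+1)},\tag{1}$$
where $r$ is the tubal rank, $r_s$ the multi-rank sum, and $\mu_0\ge1$ the incoherence. With time as the first mode, forecasting has $\rho=0$. They therefore convolve along time and obtain the Temporal Convolution Tensor Nuclear Norm (TCTNN) model. As they point out, its low-rank assumption may fail for series that are neither smooth nor periodic.

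Two questions remain. Which deterministic sets of slices allow exact completion, and how few samples does a forecast need? The observed fraction cannot answer either. For the tensors studied below, observing every second slice fails, while observing the first half succeeds. What matters is how far the phase difference of two frequencies moves across the observed slices.

We place time along a transformed mode and measure this phase movement. Our contributions are as follows.

- We prove a failure theorem and a recovery theorem in terms of the same metric, for every slice pattern and every tensor order (Theorem III.1). Recovery uses a fivefold enlargement of the pattern, and some enlargement is unavoidable. The two bounds match for boxes and for sumsets of bounded growth.
- We find, up to constants, the least number of samples and the shortest history from which the TNN predicts a random low-tubal-rank series. One pattern attains both (Theorem IV.1). The series need not be smooth and need not repeat within the time range.
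- We give a two-sided criterion for each individual series, with arbitrary frequencies on or off the Fourier grid (Theorem IV.2).

Section II reviews earlier work. Section III develops the completion theory, Section IV treats prediction, and Section V concludes. The proofs are in the supplementary material that follows. All results concern noiseless data, and we report no experiments.

## II. Related Works

### A. Deterministic completion theory

The t-SVD was introduced in [2] and extended to higher orders in [3]. Exact completion is known for randomly sampled entries [4], and cross-concentrated sampling is studied in [5]. Liu et al. [6] give deterministic conditions for matrices, on which the metric of [1] is modeled. The closest work on missing slices is that of Sun, Yan, Donoho and Boyd [7]. They recover wholly unobserved matrices in a network whose graph Fourier transform has low rank, and prove a sufficient condition under random sampling. These papers do not give matching conditions for prescribed sets of slices.

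### B. Time series prediction via matrix/tensor completion

Nuclear norms of convolution matrices [8], [9] and Hankel matrices [10] give sufficient conditions for exact forecasts. For scalar samples, our model is Fourier $\ell_1$ minimization, and its gridless form is total variation super-resolution. That method succeeds for separated frequencies [11], [12] and can fail below a critical separation [13]. Those are worst-case statements, whereas Theorem IV.2 applies to each series separately.

Several ideas in our proofs come from elsewhere. Splitting a Gram matrix into positive parts is standard in Pick interpolation [14] and in quantum query complexity [15]. The three regimes for cubes parallel those of optimal matching [16], and our Fourier construction resembles [17]. The moment comparison follows [18], [19], and the packing argument adapts the use of dissociated sets in additive combinatorics [20].

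## III. Deterministic Tensor Completion

### A. T-SVD Framework

Let $\mathcal X$ have size $n_1\times n_2\times m_1\times\cdots\times m_q$, with each $m_a\ge2$. Its face slices $X_s$ are $n_1\times n_2$ matrices indexed by the group $G=\mathbb Z_{m_1}\times\cdots\times\mathbb Z_{m_q}$. Put $m=|G|$ and $n=\min(n_1,n_2)$. The characters are $\chi_\eta(s)=\exp(2\pi i\sum_a\eta_as_a/m_a)$ for $\eta\in G$. The Fourier expansion and the TNN are
$$X_s=\sum_\eta\chi_\eta(s)\hat X_\eta,\qquad \|\mathcal X\|_\circledast=\sum_\eta\|\hat X_\eta\|_*.$$
The tubal rank is $\max_\eta\operatorname{rank}\hat X_\eta$, and the multi-rank sum is $r_s=\sum_\eta\operatorname{rank}\hat X_\eta$.

For the target $\mathcal M$, take skinny SVDs $\hat M_\eta=U_\eta\Sigma_\eta V_\eta^*$. Let $U$ and $V$ be the horizontal concatenations of the $U_\eta$ and the $V_\eta$. With $\Sigma=\operatorname{diag}(\Sigma_\eta)$ and $Z^s=\operatorname{diag}(\chi_\eta(s)I)$, we have $M_s=UZ^s\Sigma V^*$.

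**Definition III.1 (Random orthogonal model).** The matrices $U_\eta,V_\eta$ are uniformly distributed among matrices with $r$ orthonormal columns, real if $\eta=-\eta$ and complex otherwise. They are independent except that $U_{-\eta}=\overline{U_\eta}$ and $V_{-\eta}=\overline{V_\eta}$. The positive diagonal matrices $\Sigma_\eta=\Sigma_{-\eta}$ are arbitrary and independent of $U,V$.

The t-product of two standard Gaussian tensors with inner dimension $r$ is an example. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### B. Deterministic Slice Completion

Given a nonempty pattern $\Omega\subseteq G$, the TNN model is
$$\min_{\mathcal X}\ \|\mathcal X\|_\circledast\quad\text{s.t.}\quad X_s=M_s\quad(s\in\Omega).\tag{2}$$
Taking real parts does not increase the TNN, so we may allow complex $\mathcal X$.

**Definition III.2 (Resistance).** Let $\alpha(\eta)$ be the length of a shortest arc of the unit circle containing $\{\chi_\eta(s):s\in\Omega\}$. The resistance of $\Omega$ is
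$$\mathcal R(\Omega)=\frac m{|\Omega|}+\sum_{\eta\ne0,\ \alpha(\eta)\le1}\frac1{\alpha(\eta)^2}\ \in[1,\infty].$$

The first term is the inverse sampling rate. The second charges for frequency differences whose phase barely moves on $\Omega$. The name reflects Lemma S.2, which compares $\mathcal R$ with a Green function of a random walk.

Our recovery results all come from the following deterministic construction. For a probability distribution $\mu$ on $G$, called the window, let $\mathbf U$ and $\mathbf V$ be the vertical stacks of $\sqrt{\mu_x}\,UZ^x$ and $\sqrt{\mu_x}\,VZ^x$ over $x\in\operatorname{supp}\mu$.

**Definition III.3 (Transport plan).** A transport plan on $\Gamma\subseteq G$ with window $\mu$ is a family of $r_s\times r_s$ matrices $K_s\succeq0$, $s\in\Gamma$, such that
$$\sum_sK_s=\mathbf V^*\mathbf V,\qquad \sum_sZ^sK_sZ^{-s}=\mathbf U^*\mathbf U.\tag{3}$$

Thus a plan cuts the right Gram matrix into positive pieces, shifts each piece, and obtains the left Gram matrix.

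**Lemma III.1.** *Suppose that a transport plan exists and that $\Gamma+\operatorname{supp}\mu-\operatorname{supp}\mu\subseteq\Omega$. Then $\mathcal M$ solves (2). It is the unique solution if, in addition, every $K_s$ is positive definite and no nontrivial character is constant on $\Gamma$.*

### C. Exact Recovery Guarantee

Write $\Omega^+=\Omega+\Omega+\Omega-\Omega-\Omega$. For a box, this is the concentric box that is five times as wide.

**Theorem III.1 (Main theorem).** *There are absolute constants $c,C>0$ with the following property. Let $G$ and $\emptyset\ne\Omega\subseteq G$ be arbitrary, and let $\mathcal M$ follow the random orthogonal model with $1\le r\le cn$.*

*(a) If $r\,\mathcal R(\Omega)\ge Cn$, then with probability at least $1-2e^{-r}-Ce^{-cn}$, $\mathcal M$ is not a solution of (2).*

*(b) If $(r+\log m)\,\mathcal R(\Omega)\le cn$, then with probability at least $1-e^{-r}/m$, $\mathcal M$ is the unique solution of (2) for every pattern containing $\Omega^+$.*

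For the next two statements, assume $\log m\le r\le cn$. We say that a pattern has *critical rank of order $r_*$* if recovery holds as in (b) when $r/r_*$ is below one constant, and fails as in (a) when it is above another.

**Corollary III.1 (Sumsets).** *If $|\Omega^+|\le K|\Omega|$, then $\Omega^+$ has critical rank of order $n/\mathcal R(\Omega^+)$, with constants depending only on $K$.*

This applies, for example, when $\Omega$ is a union of boundedly many translates of a generalized arithmetic progression of bounded dimension.

**Corollary III.2 (Boxes).** *Let $\Omega$ be a box with sides $p_a\le m_a$, where each $p_a$ is at least $6$ or equals $m_a$. Order the ratios $\ell_a=m_a/p_a$ decreasingly, and put $\ell_a=1$ for $a>q$. With constants depending only on $q$, the critical rank has order*
$$\frac{n}{\ell_1^2+\ell_1\ell_2\log(\ell_2/\ell_3)+\ell_1\ell_2\cdots\ell_q}.$$

For equal ratios, this gives three regimes.

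| Transformed modes | Critical sampling rate |
|---|---|
| $q=1$ | $\sqrt{r/n}$ |
| $q=2$ | $(r/n)\log(n/r)$ |
| $q\ge3$ | $r/n$ |

The target has $mr(n_1+n_2-r)$ parameters, so every method needs a rate of order at least $r/n$. With three or more transformed modes, one contiguous block attains this limit.

*Remark (some enlargement is needed).* Take $n_1=n_2=n$ and $G=\mathbb Z_2^q$. Let $\Omega$ consist of a subgroup of index two and one further point, so that $\mathcal R(\Omega)<2$. The subgroup reveals only $m/2$ sums of pairs of Fourier slices, each of rank at most $2r$. The data thus range over a set of dimension at most $mr(2n-2r)+n^2$, while the targets have dimension $mr(2n-r)$. The uniquely recovered targets form a semialgebraic set on which the data map is injective. If $mr^2>n^2$, that set has measure zero. Hence (b) is false in general with $\Omega$ in place of $\Omega^+$.

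## IV. Multidimensional Time Series Prediction

### A. Time series prediction via TNN

Let $M_0,\dots,M_{t-1}$ be a matrix-valued series, and take time as the transformed mode, so $G=\mathbb Z_t$. In a forecast with horizon $h$, the pattern lies in the history $\{0,\dots,p-1\}$, where $p=t-h$. The two terms of the resistance give separate limits on the number of samples and on their time span.

**Theorem IV.1.** *Let $\mathcal M$ follow the random orthogonal model with $\log t\le r\le cn$.*

*(a) Let $\Omega\subseteq\{0,\dots,p-1\}$. If $|\Omega|\le c\,tr/n$ or $p\le c\,t\sqrt{r/n}$, then prediction fails with the probability given in Theorem III.1(a).*

*(b) There is a pattern $\Omega\subseteq\{0,\dots,p-1\}$, depending only on $t,r,n$ and consisting of at most $C$ intervals, with*
$$|\Omega|\le C(1+tr/n),\qquad p\le C\big(1+t\sqrt{r/n}\big),$$
*for which $\mathcal M$ is the unique solution of (2) with probability at least $1-e^{-r}/t$.*

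The square root therefore constrains only the span of the history. Within that span, the convex model needs no more samples, up to a constant, than the parameter count requires.

### B. Exact Prediction Guarantee

We now remove all randomness. Let
$$M_s=\sum_jz_j^s\,U_j\Sigma_jV_j^*,\qquad s\in\mathbb Z,$$
be any finite sum with distinct $z_j$ on the unit circle. Define $U,V$ as before and put $Z=\operatorname{diag}(z_jI)$. The *gridless model* is (2) with $G=\mathbb Z$: the minimum runs over all such finite sums, with arbitrary frequencies. If all $z_j$ are $t$-th roots of unity, exactness of the gridless model implies exactness on $\mathbb Z_t$.

**Definition IV.1 (Balance).** For an integer $N\ge1$, the series is $N$-balanced if some Hermitian matrix $P$ satisfies
$$Z^*PZ-P=V^*V-U^*U,\qquad 0\preceq P\preceq H_N:=\sum_{y=1}^NZ^yV^*VZ^{-y}.\tag{4}$$
It is strictly $N$-balanced if both inequalities can be made strict.

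The equation fixes the off-diagonal blocks of $P$ as $(V_j^*V_l-U_j^*U_l)/(\bar z_jz_l-1)$. Thus $P$ is a boundary Pick matrix [21], and only its diagonal blocks are free.

**Theorem IV.2.** *The following hold for every series and every $N\ge1$.*

*(a) If $\mathcal M$ solves the gridless model with history $\{0,\dots,N\}$, then it is $N$-balanced.*

*(b) If $\mathcal M$ is $N$-balanced, then it solves the gridless model with history $\{1-N,\dots,2N-1\}$. If the balance is strict, it is the unique solution.*

As an illustration, let $C_U$ have zero diagonal blocks and off-diagonal blocks $U_j^*U_l/(1-\bar z_jz_l)$, and define $C_V$ likewise. Then $P=\frac N2I+C_U-C_V$ solves the equation in (4), and
$$H_N-P=\tfrac N2I+Z^NC_VZ^{-N}-C_U.$$
So $N>2(\|C_U\|+\|C_V\|)$ gives strict balance.

Now suppose $z_j=e^{2\pi if_j}$, with the $f_j$ separated by $\Delta$ modulo one. The Montgomery–Vaughan inequality [22] states that
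$$\Big|\sum_{j\ne l}\frac{\bar x_jx_l}{\sin\pi(f_l-f_j)}\Big|\le\frac1\Delta\sum_j|x_j|^2.$$
Applied coordinatewise, it gives $\|C_U\|,\|C_V\|\le1/(2\Delta)$. This recovers the separation theorem of [11], for matrix amplitudes and with a weaker constant.

### C. Comparison with the TCTNN model

For a slice pattern in the random orthogonal model, $\rho=|\Omega|/m$ and $r_s=rm$. Condition (1) then permits no missing slice, while Theorem III.1 permits almost all slices to be missing when $r/n$ is small.

The TCTNN model cannot predict these series even one step ahead. Its objective is a sum of separate terms, one for each spatial Fourier mode. If $\mathcal M$ is its unique solution, the last value of the scalar series $x_s=\mathbf 1^{\mathrm T}M_s\mathbf 1$ is therefore determined by the earlier values. For $n\ge2$, the vector $x$ has a density on $\mathbb R^t$, so this event has probability zero.

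The two models thus suit different data. TCTNN needs few temporal frequencies in each spatial mode. Model (2) allows all temporal frequencies and needs each to have a low-rank amplitude.

## V. Conclusion and Future Directions

The resistance governs TNN completion from deterministic sets of slices, in every tensor order and up to a fivefold enlargement of the pattern. It gives the thresholds for boxes and a forecasting pattern with the optimal order of samples. Transport plans also give a two-sided test for an individual series.

We have not determined the threshold of an irregular pattern without enlargement, and the remark in Section III shows that it must involve more than the resistance. Also open are the exact constants, matching bounds for general patterns when $r<\log m$, and patterns with partially observed slices.

## Supplementary Material

We use three standard facts.

**(F1)** [23, Thm. 4.6.1] For an $n\times k$ standard Gaussian matrix $F$ and $u>0$, with probability at least $1-2e^{-u^2}$, we have $\big|\|Fx\|-\sqrt n\big|\le C(\sqrt k+u)$ for all unit vectors $x$. The complex case follows by applying the real case to $\sqrt2\,[\operatorname{Re}F,\operatorname{Im}F]$.

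**(F2)** (Bernstein [24]) A finite sum $f(x)=\sum a_je^{i\omega_jx}$ with real $|\omega_j|\le\omega$ satisfies $\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|$. Testing against unit vectors extends this to matrix coefficients.

**(F3)** (Fejér–Riesz [25]) A matrix trigonometric polynomial of degree at most $N$ that is positive semidefinite on the unit circle equals $R(z)^*R(z)$ there, for a matrix polynomial $R$ of degree at most $N$ in $z^{-1}$.

An *atom* is a tensor $X_s=\chi(s)uv^*$, where $\chi$ is a character and $u,v$ are unit vectors. The SVDs of the Fourier slices write any $\mathcal X$ as a positive combination of atoms with total weight $\|\mathcal X\|_\circledast$. We call these the atoms of $\mathcal X$.

### A. Certificates and the proof of Lemma III.1

This subsection applies both to finite $G$ and to the gridless model, with $\Omega$, $\Gamma$ and $\operatorname{supp}\mu$ finite.

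**Lemma S.1.** *If $\mathcal M$ solves (2), there are matrices $Y_s$ such that $Q(\chi)=\sum_{s\in\Omega}\overline{\chi(s)}\,Y_s$ satisfies $\|Q(\chi)\|\le1$ for all characters $\chi$, and*
$$Q(\chi_\eta)V_\eta=U_\eta,\qquad Q(\chi_\eta)^*U_\eta=V_\eta.$$

*Proof.* The optimal value of (2) is a norm of the data. A supporting functional of this norm gives $\operatorname{Re}\sum_{s\in\Omega}\operatorname{tr}(Y_s^*X_s)\le\|\mathcal X\|_\circledast$, with equality at $\mathcal M$. On an atom, the left side is $\operatorname{Re}u^*Q(\chi)v$. Hence $Q(\chi)$ is a contraction, and $u^*Q(\chi)v=1$ on the atoms of $\mathcal M$. This forces $Q(\chi)v=u$ and $Q(\chi)^*u=v$ on those atoms. ∎

*Proof of Lemma III.1.* Let $T_s(\mathcal X)$ be the block matrix $[\sqrt{\mu_x\mu_y}\,X_{s+x-y}]_{x,y}$. With $\dagger$ denoting the pseudoinverse, define
$$\Lambda(\mathcal X)=\operatorname{Re}\sum_{s\in\Gamma}\operatorname{tr}\big(K_sZ^{-s}\,\mathbf U^\dagger T_s(\mathcal X)(\mathbf V^\dagger)^*\big).$$
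This real-linear functional depends only on observed slices.

For an atom, $T_s=\chi(s)\mathbf u\mathbf v^*$, where $\mathbf u=(\sqrt{\mu_x}\chi(x)u)_x$ and $\mathbf v=(\sqrt{\mu_x}\chi(x)v)_x$ are unit vectors. Put $a=\mathbf U^\dagger\mathbf u$ and $b=\mathbf V^\dagger\mathbf v$. Then $\Lambda=\operatorname{Re}\sum_s\chi(s)b^*K_sZ^{-s}a$. Expanding the squares and using (3) gives
$$2-2\Lambda=\|\mathbf u-\mathbf Ua\|^2+\|\mathbf v-\mathbf Vb\|^2+\sum_s\big\|K_s^{1/2}\big(\chi(s)Z^{-s}a-b\big)\big\|^2.\tag{5}$$
Thus $\Lambda\le1$ on atoms.

For an atom of $\mathcal M$, there is a coordinate vector $e$ with $\mathbf u=\mathbf Ue$, $\mathbf v=\mathbf Ve$ and $\chi(s)Z^{-s}e=e$. We have $a-e\in\ker\mathbf U$ and $b-e\in\ker\mathbf V$. By (3), $K_s^{1/2}Z^{-s}$ annihilates the first vector and $K_s^{1/2}$ the second, so (5) vanishes. Every feasible $\mathcal X$ therefore satisfies
$$\|\mathcal X\|_\circledast\ge\Lambda(\mathcal X)=\Lambda(\mathcal M)=\|\mathcal M\|_\circledast.$$

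Now assume the additional hypotheses, and let $\mathcal X$ be a solution. Then (5) vanishes on each of its atoms, so $a\ne0$ and $\chi(s)Z^{-s}a=b$ for all $s\in\Gamma$. If the block $a_\eta$ is nonzero, then $\chi\overline{\chi_\eta}$ is constant on $\Gamma$, and so $\chi=\chi_\eta$. Hence $a$ and $b$ are supported on that block, and $u=U_\eta a_\eta$, $v=V_\eta b_\eta$.

It follows that $X_s=UZ^sDV^*$ for a block diagonal $D$. For $s\in\Gamma$, the identity $T_s(\mathcal X)=T_s(\mathcal M)$ reads $\mathbf UZ^s(D-\Sigma)\mathbf V^*=0$. By (3), $\mathbf U$ and $\mathbf V$ are injective. Thus $D=\Sigma$. ∎

### B. The geometry of a sampling pattern

Translating $\Omega$ changes neither its resistance nor the probability of recovery. In Subsections B–E we may therefore assume $0\in\Omega$. In this subsection we also assume $\mathcal R(\Omega)<\infty$, so a character is determined by its values on $\Omega$.

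Let $\nu$ be the uniform distribution on $\Omega$ and put $\tau=m/|\Omega|$. For a distribution $w$, write $\hat w(\eta)=\sum_sw_s\chi_\eta(s)$. Parseval's identity gives $\sum_\eta|\hat\nu(\eta)|^2=\tau$. Set
$$\phi_\eta(s)=|\arg\chi_\eta(s)|\in[0,\pi],\qquad|\eta|=\max_{s\in\Omega}\phi_\eta(s).$$
Both are even and subadditive in $\eta$, and $|\eta|\le\alpha(\eta)\le2|\eta|$.

Give $\mathbb R^\Omega$ the maximum norm, and consider its discrete subgroup
$$\mathcal L=\{\theta\in\mathbb R^\Omega:\ \theta(0)=0,\ e^{i\theta}=\chi_\eta|_\Omega\text{ for some }\eta\}.$$
If $\theta\in\mathcal L$ has $\|\theta\|<\pi$, then its character satisfies $\phi_\eta=|\theta|$.

Let $\lambda$ be the largest number in $(0,\frac12]$ for which the vectors of $\mathcal L$ of norm less than $\lambda$ span a space $E$ of dimension at most two. Define the set of *slow* frequencies by
$$W=\{\eta\ne0:|\eta|<\lambda\}.$$
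The next lemma shows that all other frequencies together cost only $O(\tau)$. This is why our constants do not depend on $G$ or $\Omega$.

**Lemma S.2.** *There is a probability distribution $w$ with support $\Omega$ such that*
$$\mathcal E:=\sum_{\eta\ne0}\frac{|\hat\nu(\eta)|^2}{1-|\hat w(\eta)|^2}\le C\mathcal R_0,\qquad\text{where }\ \mathcal R_0=\tau+\sum_{\eta\in W}|\eta|^{-2}.$$
*Moreover, $c\,\mathcal R(\Omega)\le\mathcal R_0\le4\mathcal R(\Omega)$.*

*Proof.* If $\lambda<\frac12$, choose a three-dimensional space $E'\supseteq E$ spanned by vectors of $\mathcal L$ of norm at most $\lambda$. Otherwise put $E'=E$. There is a set $\Pi\subseteq\Omega$ of at most three points with
$$\|\theta\|\le3\max_{s\in\Pi}|\theta(s)|\qquad(\theta\in E').\tag{6}$$
To see this, take the rows of a basis matrix of $E'$ that give the largest absolute determinant, and apply Cramer's rule.

Define
$$|\eta|_0=\max\Big(\|\phi_\eta\|_{L^2(\nu)},\ \max_\Pi\phi_\eta\Big),\qquad B(\delta)=\{\eta:|\eta|_0\le\delta\}.$$
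This quantity is even, subadditive and at most $|\eta|$. On $B(1)$ we have $\operatorname{Re}\hat\nu\ge\frac12$, so $\#B(1)\le4\tau$.

*Step 1: large scales.* We claim that
$$\#B(\delta)\le C\delta^3\tau\qquad(\lambda\le\delta\le1).\tag{7}$$
We may assume $\delta\le\frac16$, so $\dim E'=3$. By volume comparison, the ball of radius $\frac14$ in $E'$ contains at least $(40\delta)^{-3}$ points at mutual distance greater than $10\delta$. Round each to $\mathcal L\cap E'$, moving it by at most $3\lambda/2$.

The rounded points have norm at most $\frac12$ and mutual distance greater than $7\delta$. By (6), their frequencies differ by more than $2\delta$ in $|\cdot|_0$. The corresponding translates of $B(\delta)$ are disjoint and lie in $B(1)$. This proves (7).

*Step 2: small scales.* Fix $j\ge1$ and put $\delta_j=2^{-j}\lambda$. We find a set $\Pi_j\subseteq\Omega$ of at most $3j$ points such that
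$$\Big\{\eta\in B(\delta_j):\ \phi_\eta\le\frac{\lambda}{5j}\text{ on }\Pi_j\Big\}\tag{8}$$
either lies in $W\cup\{0\}$ or has at most $C\delta_j^3\tau$ elements.

Start with $D_0=B(\delta_j)$. For $i=1,\dots,3j$, stop if $D_{i-1}\subseteq W\cup\{0\}$. Otherwise choose $\eta_i\in D_{i-1}$ and $s_i\in\Omega$ with $\phi_{\eta_i}(s_i)\ge\lambda$, and put
$$D_i=\{\eta\in D_{i-1}:\phi_\eta(s_i)\le\lambda/(5j)\}.$$
Let $\Pi_j$ consist of the chosen points. If the process stops early, the first alternative holds.

Otherwise the $8^j$ sets $D_{3j}+\sum_i\epsilon_i\eta_i$, with $\epsilon_i\in\{0,1\}$, are disjoint. Indeed, suppose two of them meet, and let $i$ be the first index where their coefficients differ. Then $\eta_i$ is a signed sum of at most $3j+1$ elements of $D_i$. This gives $\phi_{\eta_i}(s_i)\le(3j+1)\lambda/(5j)<\lambda$, a contradiction. All these sets lie in $B((3j+1)\delta_j)\subseteq B(2\lambda)$. By (7), $\#D_{3j}\le C8^{-j}\lambda^3\tau$, which is the second alternative.

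*Step 3: the distribution.* Put
$$\tilde w=1_{\{0\}}+\nu+1_\Pi+\sum_{j\ge1}25j^24^{-j}\,1_{\Pi_j},\qquad\psi(\eta)^2=\sum_s\tilde w_s\phi_\eta(s)^2.$$
The total mass of $\tilde w$ is at most $C$. Let $w$ be its normalization. Then
$$1-|\hat w(\eta)|^2=\tfrac12\sum_{s,s'}w_sw_{s'}|\chi_\eta(s)-\chi_\eta(s')|^2\ge w_0\sum_sw_s|\chi_\eta(s)-1|^2\ge c\,\psi(\eta)^2.$$

We have $\psi(\eta)\ge|\eta|_0$, and $\psi(\eta)\le\delta_j$ places $\eta$ in the set (8). Steps 1 and 2 therefore give
$$\#\{\eta\notin W\cup\{0\}:\psi(\eta)\le\delta\}\le C\delta^3\tau\qquad(0<\delta\le1).$$
We split $\mathcal E$ into three parts.

- On $W$, (6) gives $\psi(\eta)\ge|\eta|/3$, so the contribution is at most $C\sum_W|\eta|^{-2}$.
- The frequencies with $\psi>1$ contribute at most $C\tau$, by Parseval's identity.
- The remaining frequencies contribute at most $C\sum_{i\ge0}4^i8^{-i}\tau$.

Thus $\mathcal E\le C\mathcal R_0$.

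Finally, $\alpha(\eta)\le2|\eta|\le1$ on $W$, so $\mathcal R_0\le4\mathcal R(\Omega)$. Conversely, $\alpha(\eta)\le1$ implies $|\hat\nu(\eta)|\ge\cos\frac12$ and $1-|\hat w(\eta)|^2\le\alpha(\eta)^2/4$. Hence $\mathcal R(\Omega)\le\tau+\mathcal E\le C\mathcal R_0$. ∎

### C. Weighted Gram matrices

Let $b:G\to\mathbb C$ satisfy $b(0)=0$ and $b(-\eta)=\overline{b(\eta)}$. Define the Hermitian block matrix
$$\Phi_U(b)=[\,b(\eta-\xi)\,U_\xi^*U_\eta\,]_{\xi,\eta}.$$
Norms of $b$ use counting measure.

**Lemma S.3.** *Let $k=\lceil r+\log m\rceil$ and $\varrho=k/n\le c$. In the random orthogonal model, for each fixed $b$, with probability at least $1-2e^{-4k}$,*
$$\|\Phi_U(b)\|\le C\big(\sqrt\varrho\,\|b\|_2+\varrho\,\|b\|_1\big).$$
*The same holds for $V$.*

*Proof.* The bound only improves with more rows, so it suffices to treat blocks with $n$ rows. By scaling, assume $\|b\|_2\le\varrho^{-1/2}$ and $\|b\|_1\le\varrho^{-1}$. We must show $\|\Phi_U(b)\|\le C$.

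First let the $H_\eta$ be independent $n\times k$ standard complex Gaussian matrices, and put $A=\Phi_H(b)/n$. Let $\ell=2k$, let $\gamma$ be the cycle $i\mapsto i+1$ on $\mathbb Z_\ell$, and let $\#\sigma$ count the cycles of a permutation. Wick's formula gives
$$\mathbb E\operatorname{tr}A^\ell=\sum_{\sigma}n^{\#\sigma-\ell}\,k^{\#(\gamma\sigma^{-1})}\sum_{\eta:\ \eta_{\sigma(i)}=\eta_{i+1}\ \forall i}\ \prod_{i}b(\eta_{i+1}-\eta_i).$$

In the inner sum, the increments $\eta_{i+1}-\eta_i=\eta_{\sigma(i)}-\eta_i$ add to zero along each cycle of $\sigma$. A sequence is determined by $\eta_1$ and its increments. Dropping all other constraints, we bound the modulus of the inner sum by $m$ times a product over the cycles of $\sigma$. A cycle of length $j$ contributes the convolution power $|b|^{*j}(0)$. This is zero for $j=1$, and for $j\ge2$ Young's inequality gives
$$|b|^{*j}(0)\le\|b\|_2^2\,\|b\|_1^{j-2}\le\varrho^{1-j}.$$
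The inner sum thus has modulus at most $m\varrho^{\#\sigma-\ell}$. With $H_\circ$ a $k\times k$ standard complex Gaussian matrix, we obtain
$$\mathbb E\|A\|^\ell\le m\sum_\sigma k^{\#\sigma+\#(\gamma\sigma^{-1})-\ell}=m\,\mathbb E\operatorname{tr}(H_\circ^*H_\circ/k)^\ell\le C^\ell.$$
The last step uses (F1) and $m\le e^k$. The bound persists when each $H_\eta$ is restricted to $r$ columns.

Next, write $U_\eta=F_\eta(F_\eta^*F_\eta)^{-1/2}$, where the $F_\eta$ are standard Gaussian and independent except that $F_{-\eta}=\overline{F_\eta}$. If $F'$ is an independent copy, the matrices $H_\eta=(F_\eta+iF'_\eta)/\sqrt2$ are independent standard complex Gaussians. Since $b(0)=0$, we have $\mathbb E[\Phi_H(b)\mid F]=\Phi_F(b)/2$. The inequalities of Jensen and Markov give $\|\Phi_F(b)\|\le Cn$, except with probability $e^{-4k}$.

By (F1) and $k\le cn$, all the $F_\eta^*F_\eta$ are at least $\frac n4I$, except with probability $e^{-4k}$. On both events, $\|\Phi_U(b)\|\le\frac4n\|\Phi_F(b)\|\le C$. ∎

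### D. Proof of Theorem III.1(b)

Let the window $\mu$ be the law of the difference of two independent uniform points of $\Omega$. Then $\hat\mu=|\hat\nu|^2$ and $\Omega+\operatorname{supp}\mu-\operatorname{supp}\mu=\Omega^+$. We construct a plan on $\Gamma=\Omega$.

Take $w$ from Lemma S.2. Since $\mathcal R(\Omega)<\infty$, no nontrivial character is constant on $\Omega$, so $|\hat w(\eta)|<1$ for $\eta\ne0$. For such $\eta$ put
$$f_s(\eta)=w_s\frac{\chi_\eta(s)-\hat w(\eta)}{1-|\hat w(\eta)|^2},\qquad g_s(\eta)=w_s\frac{1-\chi_\eta(s)\overline{\hat w(\eta)}}{1-|\hat w(\eta)|^2},$$
and let $f_s(0)=g_s(0)=0$. Direct calculation gives, for $\eta\ne0$,
$$\sum_sf_s=0,\quad\sum_sf_s\overline{\chi_\eta(s)}=1,\quad\sum_sg_s=1,\quad\sum_sg_s\overline{\chi_\eta(s)}=0.\tag{9}$$
Also $|f_s|=|g_s|$ and $\sum_s|f_s|^2/w_s=1/(1-|\hat w|^2)$.

Put $\beta_s=w_s+\|\hat\nu f_s\|_2$ and $\beta=\sum_s\beta_s$. By Cauchy–Schwarz and Lemma S.2,
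$$\beta\le1+\sqrt{\mathcal E}\le C\sqrt{\mathcal R(\Omega)}.$$
Define
$$K_s=\frac{\beta_s}{\beta}I+\Phi_U(\hat\mu f_s)+\Phi_V(\hat\mu g_s).$$
The $(\xi,\eta)$ block of $\mathbf U^*\mathbf U$ is $\hat\mu(\eta-\xi)U_\xi^*U_\eta$, and likewise for $\mathbf V$. The map $K\mapsto Z^sKZ^{-s}$ multiplies that block by $\overline{\chi_{\eta-\xi}(s)}$. Hence (9) gives both equations in (3).

It remains to check positivity. We have $\|\hat\mu f_s\|_2\le\beta_s$ and, by Cauchy–Schwarz, $\|\hat\mu f_s\|_1\le\sqrt\tau\,\beta_s$. The same bounds hold for $g_s$. Apply Lemma S.3 to these $2|\Omega|$ functions. Except with probability $4me^{-4k}\le e^{-r}/m$, for every $s$,
$$\Big\|K_s-\frac{\beta_s}\beta I\Big\|\le C\beta_s\sqrt\varrho\,(1+\sqrt{\varrho\tau})<\frac{\beta_s}\beta.$$
The last inequality holds because $\tau\le\mathcal R(\Omega)$ and $\varrho\mathcal R(\Omega)$ is small. Thus every $K_s$ is positive definite, and Lemma III.1 applies. ∎

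### E. Proof of Theorem III.1(a)

By transposing the slices, assume $n=n_1$. If $\mathcal M$ is a solution, take $Q$ from Lemma S.1. Then
$$J_\eta:=U_\eta^*U_0-V_\eta^*V_0=U_\eta^*\big(Q(\chi_0)-Q(\chi_\eta)\big)V_0.\tag{10}$$

*Case 1: $\mathcal R(\Omega)=\infty$.* Some $\eta\ne0$ has $\chi_\eta=1$ on $\Omega$. Then (10) gives $J_\eta=0$, an event of probability zero.

*Case 2: $\tau>n/r$.* Lemma S.1 gives $V=\sum_{s\in\Omega}Y_s^*UZ^s$. The first row of $V$ thus lies in a subspace of $\mathbb C^{rm}$ that depends only on $U$ and has dimension at most $n|\Omega|<rm$. This row is independent of $U$. It has a density on the real space of conjugate-symmetric vectors, and that space spans $\mathbb C^{rm}$. The event therefore has probability zero.

*Case 3: $\mathcal R(\Omega)<\infty$ and $\tau\le n/r$.* By Lemma S.2, it suffices to show that optimality of $\mathcal M$ implies $\sum_W|\eta|^{-2}\le Cn/r$ outside an event of probability $2e^{-r}+Ce^{-cn}$. We may assume $W\ne\emptyset$. No $\eta\in W$ equals $-\eta$, so we can let $W'$ contain one element of each pair $\pm\eta$.

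On $E$, define $\tilde Q(\theta)=\sum_se^{-i\theta(s)}Y_s$. This bounded function has norm at most one on $\mathcal L\cap E$. Every point of $E$ is within $\lambda\le\frac12$ of that lattice. By (F2), $\sup\|\tilde Q\|\le1+\frac12\sup\|\tilde Q\|$, so $\sup\|\tilde Q\|\le2$.

Choose a basis of unit vectors of $E$ with maximal determinant. In this basis, the coordinates of $\theta$ are bounded by $\|\theta\|$. Repeated use of (F2) gives $\|\partial^\kappa\tilde Q(0)\|\le2$ for every multi-index $\kappa$. For $\eta\in W'$, let $\theta_\eta=\arg\chi_\eta|_\Omega\in E$. Taylor expansion in (10) yields
$$\frac{J_\eta}{|\eta|}=-\sum_{\kappa\ne0}\frac{\theta_\eta^\kappa}{|\eta|\,\kappa!}\,U_\eta^*\,\partial^\kappa\tilde Q(0)V_0,\qquad|\theta_\eta^\kappa|\le|\eta|.$$
Let $U_{W'}$ be the concatenation of the $U_\eta$ over $W'$, and fix a unit vector $x$. The triangle inequality in $\ell_2(W')$ gives
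$$\Big(\sum_{\eta\in W'}\frac{\|J_\eta x\|^2}{|\eta|^2}\Big)^{1/2}\le2(e^2-1)\,\|U_{W'}\|.\tag{11}$$

Since $W\subseteq B(1)$, the matrix $U_{W'}$ has at most $4\tau r\le4n$ columns. Its Gaussian representation and (F1) give $\|U_{W'}\|\le C$, except with probability $Ce^{-cn}$.

We now bound the left side of (11) from below. Condition on $U_0$ and $V$. The vector $U_\eta^*U_0x$ is distributed as $r$ coordinates of a uniform unit vector in $\mathbb C^n$. Its density is proportional to $(1-\|y\|^2)^{n-r-1}$ on the unit ball, so among balls of a given radius the centered one has the greatest mass. Its squared norm is $\mathrm{Beta}(r,n-r)$, the law of the $r$-th smallest of $n-1$ independent uniform variables. Hence
$$\mathbb P\Big(\|J_\eta x\|^2\le\frac r{e^2n}\Big)\le\binom{n-1}r\Big(\frac r{e^2n}\Big)^r\le e^{-r}.$$
By Markov's inequality, the frequencies where this happens carry at most half of $\sum_{W'}|\eta|^{-2}$, except with probability $2e^{-r}$. Outside the two exceptional events, (11) gives
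$$\frac r{4e^2n}\sum_{\eta\in W}|\eta|^{-2}\le C,$$
as required. ∎

### F. Proofs of the corollaries and Theorem IV.1

*Proof of Corollary III.1.* Passing from $\Omega$ to $\Omega^+$ multiplies each $\alpha(\eta)$ by at most five. The terms of $\mathcal R(\Omega)$ with $\alpha\le\frac15$ therefore sum to at most $25\mathcal R(\Omega^+)$. By Parseval's identity, at most $2\tau$ frequencies have $\alpha\le1$. Hence
$$\mathcal R(\Omega)\le51\tau+25\mathcal R(\Omega^+)\le76K\,\mathcal R(\Omega^+).$$
Apply Theorem III.1(a) to $\Omega^+$ and Theorem III.1(b) to $\Omega$. ∎

*Proof of Corollary III.2.* Consider any box with sides at least two, and represent $\eta$ with $|\eta_a|\le m_a/2$. If all values of $\chi_\eta$ on the box lie in an arc of length one, their arguments in that arc increase by exactly $2\pi\eta_a/m_a$ at each step along mode $a$. Consequently
$$\alpha(\eta)=2\pi\sum_a|\eta_a|(p_a-1)/m_a$$
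whenever either side is at most one.

For $\delta\le1$, the number of $\eta$ with $\alpha(\eta)\le\delta$ thus has order $\prod_a\max(1,\delta\ell_a)$. The least value of $\alpha$ on nonzero frequencies has order $1/\ell_1$. We sum over dyadic $\delta$.

- The scales up to order $1/\ell_2$ contribute at most order $\ell_1^2$. For large $\ell_1$, the slowest frequency attains this order.
- Each scale between $1/\ell_2$ and $1/\ell_3$ contributes order $\ell_1\ell_2$.
- At larger scales the count is at most a constant times $\delta^3\prod_a\ell_a$, so they contribute at most order $\prod_a\ell_a=m/|\Omega|$.

So the resistance has the order of the stated denominator.

The given box contains a translate of $\Omega_0^+$, where $\Omega_0$ keeps the full modes and has sides $1+\lfloor(p_a-1)/5\rfloor\ge2$ in the others. By the calculation above, the two boxes have comparable resistances. Theorem III.1 completes the proof. ∎

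*Proof of Theorem IV.1.* For (a), note that $\mathcal R(\Omega)\ge t/|\Omega|\ge1$ and $\alpha(1)\le2\pi p/t$. Hence also $\mathcal R(\Omega)\ge(t/2\pi p)^2$, and Theorem III.1(a) applies.

For (b), fix a large constant $C_0$, and put
$$a=2+\lceil C_0tr/n\rceil,\qquad L=\big\lceil C_0t\sqrt{r/n}\,\big\rceil.$$
If $a\ge t$, take $\Omega=G$. Otherwise choose $b_1,b_2,b_3$ independently and uniformly in $\{0,\dots,L-1\}$, and let
$$\Omega_0=\{0,\dots,a-1\}+\{0,b_1,b_2,b_3\}.$$

For $1\le|j|\le t/2$, put $\omega=2\pi|j|/t$. Then $\alpha(j)\ge\omega$. Also $\alpha(j)\le1$ forces $\omega(a-1)\le1$, which holds for at most $Ct/a$ values of $j$.

For $\omega\le\delta\le1$, at most $(2+\omega L)\,3\delta/\omega$ integers $b\in[0,L)$ have $\omega b$ within $\delta$ of $2\pi\mathbb Z$. Therefore, for all $\delta\le1$,
$$\mathbb P(\alpha(j)\le\delta)\le\Big(6\delta\Big(1+\frac1{\omega L}\Big)\Big)^3.$$
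Integrating this tail bound gives $\mathbb E[\alpha(j)^{-2};\,\alpha(j)\le1]\le C(1+1/(\omega L))^2$. Summing over $j$,
$$\mathbb E\,\mathcal R(\Omega_0)\le C\Big(\frac ta+\frac{t^2}{L^2}\Big)\le\frac{Cn}{C_0r}.$$

Fix a choice of the $b_i$ that meets this bound. For large $C_0$, Theorem III.1(b) applies. The set $\Omega_0^+$ is a union of at most $4^5$ intervals of length at most $5a$, and it lies in an interval of length at most $5(a+L)$. Translate it to start at zero. ∎

### G. Proof of Theorem IV.2

*(a)* Lemma S.1 gives a polynomial $Q(z)=\sum_{s=0}^NY_sz^{-s}$ that is contractive on the unit circle and satisfies $Q(z_j)V_j=U_j$. By (F3), $I-Q^*Q=R^*R$, and necessarily $R(z_j)V_j=0$. Stacking $Q$ over $R$ gives a causal filter $\mathcal F$, with delays $0,\dots,N$, that is an isometry on $\ell_2(\mathbb Z)$.

For $x\in\mathbb C^{r_s}$, consider the input $v_y=VZ^yx$. The output at time $y$ is $(UZ^yx,0)$. Let
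$$e_y(x)=\big\|1_{[y,\infty)}\,\mathcal F\big(1_{(-\infty,y)}v\big)\big\|^2$$
be the energy emitted from time $y$ onward when the input is switched off at time $y$. It depends only on $v_{y-N},\dots,v_{y-1}$. Write $e_0(x)=x^*Px$. Shift invariance gives $e_1(x)=x^*Z^*PZx$. Since $\mathcal F$ is an isometry,
$$0\le e_0(x)\le\sum_{y=-N}^{-1}\|v_y\|^2=x^*H_Nx.$$

Now compare the inputs $1_{[-N,-1]}v$ and $1_{[-N,0]}v$. Their energies differ by $\|Vx\|^2$, and their outputs agree at negative times. The remaining output energies are $e_0(x)$ and $\|Ux\|^2+e_1(x)$. Hence
$$e_1(x)-e_0(x)=\|Vx\|^2-\|Ux\|^2,$$
which proves (4).

*(b)* Let $\mu$ be uniform on $\{0,\dots,N-1\}$, let $\Gamma=\{0,N\}$, and put
$$K_N=\tfrac1NZ^{-N}PZ^N,\qquad K_0=\tfrac1NZ^{-N}(H_N-P)Z^N.$$
These matrices are positive semidefinite and sum to $\mathbf V^*\mathbf V$. Conjugate the equation in (4) by $Z^y$ and sum over $0\le y<N$. This gives
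$$\tfrac1N\big(Z^{-N}PZ^N-P\big)=\mathbf V^*\mathbf V-\mathbf U^*\mathbf U.$$
Hence $K_0+Z^NK_NZ^{-N}=\mathbf U^*\mathbf U$. We have a transport plan, so $\mathcal M$ is a solution by Lemma III.1.

Suppose the balance is strict, so $K_0,K_N\succ0$ and $\mathbf U,\mathbf V$ are injective. Take an atom $z^suv^*$ of any solution. Since (5) vanishes on it, we have $a=b\ne0$, $Z^Nb=z^Nb$, and $VZ^yb=z^yv$ for $0\le y<N$. The last identity then also holds for $y=N$. Thus $\mathbf V(Z-z)b=0$, and so $Zb=zb$.

Therefore $z=z_j$ for some $j$, and $u,v$ lie in the ranges of $U_j,V_j$. The last paragraph of the proof of Lemma III.1 now gives uniqueness. ∎

## References

[1] H. Shu, J. Li, Y. Jin, and H. Wang, "Guaranteed multidimensional time series prediction via deterministic tensor completion theory," arXiv:2501.15388, 2025.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

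[3] C. D. Martin, R. Shafer, and B. LaRue, "An order-p tensor factorization with applications in imaging," *SIAM J. Sci. Comput.*, vol. 35, 2013.

[4] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] H. Cai, L. Huang, J. Qin, and C. Wu, "Robust low-tubal-rank tensor completion under cross-concentrated sampling," arXiv:2608.03928, 2026.

[6] G. Liu, Q. Liu, X.-T. Yuan, and M. Wang, "Matrix completion with deterministic sampling: Theories and methods," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 43, 2021.

[7] Q. Sun, M. Yan, D. Donoho, and S. Boyd, "Convolutional imputation of matrix networks," in *Proc. ICML*, 2018.

[8] G. Liu and W. Zhang, "Recovery of future data via convolution nuclear norm minimization," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] W. Li, Y. Li, K. Du, Y. Yu, and G. Liu, "Inductive convolution nuclear norm minimization for tensor completion with arbitrary sampling," arXiv:2604.17001, 2026.

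[10] J. Gillard and K. Usevich, "Structured low-rank matrix completion for forecasting in time series analysis," *Int. J. Forecast.*, vol. 34, 2018.

[11] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[12] C. Fernandez-Granda, "Super-resolution of point sources via convex programming," *Inf. Inference*, vol. 5, 2016.

[13] M. Ferreira Da Costa and W. Dai, "A tight converse to the spectral resolution limit via convex programming," arXiv:1801.04761, 2018.

[14] J. Agler and J. E. McCarthy, *Pick Interpolation and Hilbert Function Spaces*. AMS, 2002.

[15] H. Barnum, M. Saks, and M. Szegedy, "Quantum query complexity and semi-definite programming," in *Proc. IEEE Conf. Computational Complexity*, 2003.

[16] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[17] S. G. Bobkov and M. Ledoux, "A simple Fourier analytic proof of the AKT optimal matching theorem," *Ann. Appl. Probab.*, vol. 31, 2021.

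[18] U. Haagerup and S. Thorbjørnsen, "Random matrices and K-theory for exact C\*-algebras," *Doc. Math.*, vol. 4, 1999.

[19] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[20] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[21] D. Sarason, "Nevanlinna–Pick interpolation with boundary data," *Integral Equations Operator Theory*, vol. 30, 1998.

[22] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[24] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[25] M. Rosenblum, "Vectorial Toeplitz operators and the Fejér–Riesz theorem," *J. Math. Anal. Appl.*, vol. 23, 1968.
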